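# Average and Discounted Reward Temporal-Difference Control in Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal-difference (TD) learning with $K$ basis functions stores $O(K)$ numbers. In control problems, the known guarantees for methods of this size depend on coverage constants that can be exponentially bad. Methods that provably explore store $K\times K$ matrices, past data, or past policies. We show that this extra storage is unnecessary. In every linear Markov decision process with bounded mixing time, a method that maintains four $K$-dimensional vectors earns a near-optimal average reward after polynomially many transitions. It learns from one trajectory, without restarts and without any coverage assumption. The guarantee is the same whether the method uses average reward TD(0), or discounted TD(0) with a scaled constant basis function, and it is uniform as the discount factor approaches 1. The main step is to show that adding the log-determinant of the steady-state feature covariance to the average reward removes all poor stationary points.

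**Keywords:** average reward, exploration, function approximation, memory, temporal-difference learning

## 1. Introduction

Much of the appeal of TD methods (Sutton, 1988) lies in their low cost. They keep one weight per basis function, adjust the weights after each transition, and then discard the transition. For a fixed policy, convergence is understood under both the discounted and the average reward criteria (Tsitsiklis & Van Roy, 1997, 1999).

Tsitsiklis and Van Roy (2002) showed that the two versions are essentially one algorithm. As the discount factor approaches 1, discounted TD develops one slow direction, which can be removed by rescaling the constant basis function. Later work on this connection includes Naik et al. (2024), Sakha, Kamalapurkar, and Meyn (2026), and Tian et al. (2026). The 2002 paper treats only a fixed policy. It describes good performance under changing policies as a hope, and conjectures that the two versions remain similar in that case.

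Control brings a second source of slow directions. A policy may excite some combination of basis functions only with exponentially small probability, and rescaling cannot supply the missing observations. The literature deals with this in two ways.

(a) One can assume the difficulty away. Analyses of inexpensive methods establish convergence to stationary or fixed points (Konda & Tsitsiklis, 2003; Zou, Xu, & Liang, 2019), or bound the loss in terms of a coverage constant (Agarwal et al., 2021). Such constants appear even with lookup tables (Nanda & Chen, 2025). In average reward policy iteration, it is common to assume that every policy mixes and also excites all the basis functions (Abbasi-Yadkori et al., 2019).

(b) One can explore deliberately and pay in storage. For linear Markov decision processes, optimistic least squares methods keep a covariance matrix and past transitions (Jin et al., 2020; Wei et al., 2021; Hong & Tewari, 2025). Langevin methods replay past data (Ishfaq et al., 2024), and policy cover methods keep past policies (Agarwal et al., 2020).

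Two papers in the second group are closest to ours. Zanette and Wainwright (2022) avoid storing transitions, but keep $K\times K$ matrices and a list of policies. Liu et al. (2023) evaluate policies from fresh data alone, but form covariance matrices, and their policy depends on all earlier ones. Both treat episodic problems.

Can a method as small as TD control an unknown system near-optimally in polynomial time, with no coverage assumption? We prove that it can, in every linear Markov decision process with bounded mixing time. To our knowledge, this was not known even when restarts are allowed. Either version of TD(0) can be used, with the same parameters and the same bound, so the conjectured similarity holds for the performance of this method.

The idea is to reward the controller for making its own learning problem well conditioned. We add to the average reward a small multiple of the log-determinant of the feature covariance under the *current* policy. Two facts then do the work. First, every approximate stationary point of this objective is globally near-optimal, so earlier policies need not be remembered. Second, an ascent direction can be obtained from TD(0) and one random vector, so the covariance need not be formed.

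Several ingredients are borrowed. The log-determinant is the criterion of optimal design (Kiefer & Wolfowitz, 1960), and Hazan et al. (2019) explore by maximizing concave functions of the state distribution over mixtures of policies. We use the trace estimator of Hutchinson (1989), which gives a signal reminiscent of the heuristic of Burda et al. (2019). Actions are chosen by inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). The stopping argument in Section 3 descends from the explore-or-exploit lemma of Kearns and Singh (2002).

Our gain is in storage. The degree of our polynomial is large, and the methods in (b) need far fewer samples.

Section 2 defines the method and states the theorem. Section 3 studies the objective in steady state. Section 4 analyzes the stochastic iterates and completes the proof. Section 5 concludes.

## 2. Temporal-difference control algorithms

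We consider a Markov decision process with a finite state space $S$, whose size will play no role, and actions $\{1,\dots,A\}$. A pair $z=(x,a)$ earns a reward $g(z)\in[0,1]$. For $f:S\to\Re$, let $(Pf)(z)$ be the expected value of $f$ at the next state. The basis functions form a vector $\phi(z)\in\Re^K$ with Euclidean norm $\|\phi(z)\|\le1$. The learner can evaluate $\phi$, but does not know $g$ or $P$.

A prime denotes transposition, $e$ is the constant function 1, and $\operatorname{sp}f=\max f-\min f$.

**Assumption 1.** There are a number $B\ge1$, a vector $r_g$ with $\|r_g\|\le B$, and a linear map $\Psi:\Re^S\to\Re^K$ with $\|\Psi f\|\le B\|f\|_\infty$, such that
$$g(z)=\phi(z)'r_g,\qquad (Pf)(z)=\phi(z)'\Psi f\qquad\text{for all }z,f .$$

**Assumption 2.** There is an integer $\tau\ge1$ such that, under every stationary randomized policy, the distributions of the state after $\tau$ steps from any two initial states are within total variation distance $1/2$.

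Assumption 1 is the linear model of Jin et al. (2020). We do not require the basis functions to be linearly independent.

Let a policy $p$ have state transition matrix $P_p$. By Assumption 2, it has a unique invariant distribution $\pi_p$, and
$$|(P_p^tf)(x)-\pi_p'f|\le2^{-\lfloor t/\tau\rfloor}\operatorname{sp}f. \tag{1}$$
The operator $D_p=\sum_{t\ge0}(P_p^t-e\pi_p')$ therefore satisfies
$$\|D_pf\|_\infty\le2\tau\operatorname{sp}f,\qquad \pi_p'D_p=0,\qquad (I-P_p)D_p=I-e\pi_p'. \tag{2}$$
Let $\mu^*$ be the optimal average reward. It is attained by a stationary policy.

Mixing does not make exploration easy. Take states $1,\dots,n$ with two actions each. One action advances the state, or stays and earns 1 if the state is $n$. The other returns to state 1. In addition, the system returns to state 1 with probability $1/n$ at each step. With indicator basis functions, the assumptions hold for $K=2n$, $B=\sqrt K$, and $\tau=n$. The optimal average reward exceeds $1/3$, yet uniformly random actions give state $n$ a steady-state probability of at most $2^{1-n}$.

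### 2.1. Average reward and discounted TD(0)

Given pairs $z_0,z_1,\dots$ and rewards $R_0,R_1,\dots$, write $\phi_t=\phi(z_t)$. Average reward TD(0) is
$$d_t=R_t-\mu_t+(\phi_{t+1}-\phi_t)'r_t,\qquad r_{t+1}=r_t+\gamma d_t\phi_t,\qquad \mu_{t+1}=\mu_t+\gamma(R_t-\mu_t). \tag{3}$$

Discounted TD(0), with discount factor $\alpha$, uses the additional basis function $Ce$. Let $\mu_t$ be $(1-\alpha)C$ times the weight of this function. A step changes $\mu_t$ by $\gamma(1-\alpha)C^2d_t$. We take $C=(1-\alpha)^{-1/2}$, and the algorithm becomes
$$d_t=R_t-\mu_t+(\alpha\phi_{t+1}-\phi_t)'r_t,\qquad r_{t+1}=r_t+\gamma d_t\phi_t,\qquad \mu_{t+1}=\mu_t+\gamma d_t. \tag{4}$$
To leading order, this is the scaling of Tsitsiklis and Van Roy (2002), whose formula for $C$ should be read as a formula for $C^2$.

### 2.2. Parameters and action selection

All parameters are determined by one integer $N\ge N_0ABK\tau$:
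$$c=N^{-2},\qquad \kappa=N^{-3},\qquad \delta=N^{-15},\qquad M=N^{14},$$
$$H=N^{k_0},\qquad \gamma=H^{-9},\qquad L=H^{10}.$$
Here $N_0$ and $k_0$ are sufficiently large absolute integer constants. Constants in $O(\cdot)$ are absolute. We write "poly" for a factor bounded by $N^j$, where $j$ is an absolute constant that does not depend on $k_0$.

Let $\Theta=\{\theta\in\Re^K:\|\theta\|\le3M\}$. Each $\theta\in\Theta$ defines a policy
$$p_\theta(a|x)=\frac{\kappa}{\zeta_\theta(x)-\phi(x,a)'\theta},$$
where $\zeta_\theta(x)>\max_a\phi(x,a)'\theta$ is the unique number for which these probabilities sum to 1. Clearing denominators and summing gives $\zeta_\theta(x)=\sum_ap_\theta(a|x)\phi(x,a)'\theta+A\kappa$. Hence
$$\max_a\phi(x,a)'\theta\le\sum_ap_\theta(a|x)\phi(x,a)'\theta+\frac1N,\qquad p_\theta(a|x)\ge\frac{\kappa}{6M+A\kappa}\ge N^{-18}. \tag{5}$$
We also define
$$h_\theta(x)=\kappa\sum_a\log p_\theta(a|x)\in[-1/N,0],\qquad \Sigma(x)=\frac1A\sum_a\phi(x,a)\phi(x,a)'.$$

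### 2.3. The control loop

The method starts from any $\theta_0\in\Theta$ and divides a single trajectory into rounds of $2L$ transitions. During a round, $\theta$ is fixed and new actions are drawn from $p_\theta$. The first pair of a round is inherited from the previous round.

1. Draw $\xi$ uniformly from $\{-1,1\}^K$ and set $w=0$. For $L$ transitions, update
$$w\leftarrow w+\gamma\big(\xi-\delta w-\Sigma(x_t)w\big).$$
2. Hold $w$ fixed and set $r=0$, $\mu=0$. For $L$ transitions, run either (3) or (4) with the rewards
$$R_t=g(z_t)+h_\theta(x_{t+1})+c\,\xi'\Sigma(x_{t+1})w .$$
3. Let $\hat r$ be the Euclidean projection of the final $r$ on $\Theta$. Update
$$\theta\leftarrow\theta+(\hat r-\theta)/H .$$

The product $\Sigma(x)w$ is computed as $A^{-1}\sum_a\phi(x,a)\big(\phi(x,a)'w\big)$, so no matrix is formed. The method keeps the vectors $\theta,\xi,w,r$ and $O(K+A)$ numbers of working space. A transition costs $O(AK)$ operations and the solution of the scalar equation for $\zeta_\theta$.

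### 2.4. Main result

**Theorem 1.** *There are absolute constants $N_0,k_0,k$ with the following property. Let Assumptions 1 and 2 hold, and let $N\ge N_0ABK\tau$. Run the method with average reward TD(0), or with discounted TD(0) for any $\alpha\in[1-H^{-3},1)$. Then, from any initial condition and for every $T\ge N^k$,*
$$\Pr\left(\frac1T\sum_{t=0}^{T-1}g(z_t)<\mu^*-\frac{13}N\right)\le\exp(-T/N^k).$$
*Moreover, the policy of a round chosen uniformly from those completed by time $T$ has expected average reward at least $\mu^*-10/N$.*

A loss of $\epsilon$ is thus reached after a number of transitions polynomial in $A,B,K,\tau$, and $1/\epsilon$. Neither the number of states nor any eigenvalue or density ratio enters the bound.

## 3. Steady-state behavior

Write $P_\theta,\pi_\theta,D_\theta$ for the objects associated with $p_\theta$. Let $g_\theta(x)=\sum_ap_\theta(a|x)g(x,a)$, so that the average reward of $p_\theta$ is $\mu_\theta=\pi_\theta'g_\theta$. Let $\Sigma_\theta=\sum_x\pi_\theta(x)\Sigma(x)$. We will see that the method climbs the function
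$$F(\theta)=\mu_\theta+\pi_\theta'h_\theta+c\log\det(I+\Sigma_\theta/\delta).$$
Since $cK\le1/N$, we have $|F|\le2$ on $\Theta$.

The derivative of the last term with respect to $\pi_\theta(x)$ is
$$b_\theta(x)=c\operatorname{tr}\big(\Sigma(x)(\delta I+\Sigma_\theta)^{-1}\big).$$
This function can be large at individual states, but its mean is small:
$$0\le b_\theta\le N^{13},\qquad \pi_\theta'b_\theta\le cK\le1/N. \tag{6}$$

Given an additional reward $f:S\to\Re$, put
$$J=D_\theta(g_\theta+h_\theta+f),\qquad \lambda=\pi_\theta'(g_\theta+h_\theta+f),\qquad r_\theta[f]=r_g+\Psi J.$$
Assumption 1 and (2) give
$$\phi(z)'r_\theta[f]=g(z)+(PJ)(z),\qquad J(x)+\lambda=h_\theta(x)+f(x)+\sum_ap_\theta(a|x)\phi(x,a)'r_\theta[f]. \tag{7}$$
The map $f\mapsto r_\theta[f]$ is affine. If $\|f\|_\infty\le KN^{13}$, then
$$\|r_\theta[f]\|\le B+4\tau B(1+KN^{13})\le M. \tag{8}$$

We abbreviate $r_\theta=r_\theta[b_\theta]$. Only differences between actions affect the policy, so we measure weight vectors with the seminorm
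$$|y|_\theta^2=\sum_x\pi_\theta(x)\big(\operatorname{sp}_a\phi(x,a)'y\big)^2,$$
where the span is taken over actions. Note that $|y|_\theta\le2\|y\|$.

Our first observation is that moving $\theta$ toward $r_\theta$ increases $F$.

**Lemma 1.** *For all $\theta\in\Theta$ and $y\in\Re^K$,*
$$\nabla F(\theta)'(r_\theta-\theta)\ge N^{-34}|r_\theta-\theta|_\theta^2,\qquad |\nabla F(\theta)'y|\le\mathrm{poly}\cdot|y|_\theta,\qquad \|\nabla^2F(\theta)\|\le\mathrm{poly}.$$

**Proof:** Let a dot denote differentiation in the direction $y$. Differentiating the definition of $p_\theta$ and using $\sum_a\dot p(a|x)=0$, we obtain
$$\dot p(a|x)=\frac{p_\theta(a|x)^2}{\kappa}\big(\phi(x,a)'y-\bar y(x)\big), \tag{9}$$
where $\bar y(x)$ is the average of the numbers $\phi(x,a)'y$ with weights proportional to $p_\theta(a|x)^2$. Also,
$$\dot h(x)=\sum_a\dot p(a|x)\big(\zeta_\theta(x)-\phi(x,a)'\theta\big)=-\sum_a\dot p(a|x)\phi(x,a)'\theta .$$
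Differentiate $\pi_\theta'(I-P_\theta)=0$ and multiply on the right by $D_\theta$. This gives the perturbation formulas (Schweitzer, 1968)
$$\dot\pi'=\pi_\theta'\dot P_\theta D_\theta,\qquad \ddot\pi'=(2\dot\pi'\dot P_\theta+\pi_\theta'\ddot P_\theta)D_\theta. \tag{10}$$

We have $\dot F=\dot\pi'(g_\theta+h_\theta+b_\theta)+\pi_\theta'(\dot g_\theta+\dot h)$. By (10) and (7), this equals
$$\nabla F(\theta)'y=\sum_x\pi_\theta(x)\sum_a\dot p(a|x)\,\phi(x,a)'(r_\theta-\theta). \tag{11}$$

For $y=r_\theta-\theta$, the inner sum is
$$\sum_a\frac{p_\theta(a|x)^2}\kappa\big(\phi(x,a)'y-\bar y(x)\big)^2\ge\frac{N^{-33}}2\big(\operatorname{sp}_a\phi(x,a)'y\big)^2,$$
which proves the first claim. For general $y$, (9) and (11) give $|\nabla F(\theta)'y|\le(4M/\kappa)|y|_\theta$, which is the second claim.

Finally, let $\|y\|=1$. By (9) and (5), the first two derivatives of $p_\theta(a|x)$, $g_\theta(x)$, and $h_\theta(x)$ are at most poly in magnitude, uniformly in $x$ and $a$. By (10) and (2), so are the $\ell_1$ norms of $\dot\pi$ and $\ddot\pi$, and hence the norms of the first two derivatives of $\Sigma_\theta$. Since $\|(\delta I+\Sigma_\theta)^{-1}\|\le N^{15}$, the chain rule gives $|\ddot F|\le\mathrm{poly}$. $\square$

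Lemma 1 shows that at a stationary point, the policy is nearly greedy at the states that it visits. Ordinarily this says little about optimality, since a better policy may visit other states. That is why comparable inequalities contain a ratio of state distributions (Kakade & Langford, 2002; Agarwal et al., 2021).

The next result contains no such ratio. To reach states where the current policy is not nearly greedy, a better policy must, with high probability, first pass through a state where $b_\theta$ is large. If such a state were easy to reach, the current policy could be improved at states it already visits.

**Proposition 1.** *For every $\theta\in\Theta$,*
$$\mu^*-\mu_\theta\le\frac8N+N^{69}\,\nabla F(\theta)'(r_\theta-\theta).$$

**Proof:** By Lemma 1, the last term is nonnegative, and it is at least 1 if $|r_\theta-\theta|_\theta^2\ge N^{-35}$. We may therefore assume that $|r_\theta-\theta|_\theta^2<N^{-35}$, and prove that $\mu^*-\mu_\theta\le8/N$.

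Let $n=N^3$, and define the sets of unsettled states and novel states by
$$\mathcal U=\{x:\operatorname{sp}_a\phi(x,a)'(r_\theta-\theta)>1/N\},\qquad \mathcal V=\{x:b_\theta(x)\ge n\}.$$
By Markov's inequality, $\pi_\theta(\mathcal U)\le N^{-33}$. Let $J$ and $\lambda$ be as in (7), with $f=b_\theta$. We establish three facts.

*No action gains much outside $\mathcal U$.* For $x\notin\mathcal U$, (5) implies that every $\phi(x,a)'r_\theta$ exceeds its mean under $p_\theta(\cdot|x)$ by at most $2/N$. We also have $\lambda\le\mu_\theta+1/N$, $h_\theta\ge-1/N$, and $b_\theta\ge0$. Thus (7) gives
$$g(x,a)+(PJ)(x,a)\le J(x)+\mu_\theta+4/N\qquad\text{for all }x\notin\mathcal U\text{ and all }a. \tag{12}$$

*The function $J$ is never very negative, and it is large on $\mathcal V$.* By (1) and (6),
$$P_\theta^tb_\theta-\pi_\theta'b_\theta\ge-\min\{1,\,2^{-\lfloor t/\tau\rfloor}N^{13}\}.$$
The term with $t=0$ is also at least $b_\theta-1$. Summing over $t$ yields $D_\theta b_\theta\ge b_\theta-\tau(13\log_2N+3)$. Since $D_\theta(g_\theta+h_\theta)\ge-4\tau$, we obtain
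$$J(x)\ge b_\theta(x)-N^2\ge n\mathbf 1_{\mathcal V}(x)-N^2 . \tag{13}$$

*It is hard to enter $\mathcal U$ except from $\mathcal V$.* Let $m=\Psi\mathbf 1_{\mathcal U}$. Then $\|m\|\le B$, and $\phi(z)'m\in[0,1]$ is the probability of moving from $z$ into $\mathcal U$. By (5) and the invariance of $\pi_\theta$,
$$m'\Sigma_\theta m\le N^{18}\sum_{x,a}\pi_\theta(x)p_\theta(a|x)\,\phi(x,a)'m=N^{18}\pi_\theta(\mathcal U)\le\delta .$$
For $x\notin\mathcal V$ and any $a$, the Cauchy–Schwarz inequality now gives
$$\big(\phi(x,a)'m\big)^2\le\frac{Ab_\theta(x)}c\;m'(\delta I+\Sigma_\theta)m\le AN^5\cdot2B^2N^{-15}\le N^{-8}. \tag{14}$$

To combine these facts, draw $x_0$ from $\pi_\theta$ and follow an optimal stationary policy. Let $\sigma$ be the smaller of $n$ and the first time at which the state is in $\mathcal U\cup\mathcal V$. By (12), optional stopping, and $\pi_\theta'J=0$,
$$E\Big[\sum_{t<\sigma}g(z_t)+J(x_\sigma)\Big]\le E[\sigma]\,(\mu_\theta+4/N)\le n(\mu_\theta+4/N).$$
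All states before time $\sigma$ lie outside $\mathcal V$. By (14),
$$\Pr(x_\sigma\in\mathcal U)\le\pi_\theta(\mathcal U)+nN^{-4}\le2/N.$$
The reward earned from time $\sigma$ through time $n-1$ is at most $n\mathbf 1_{\mathcal V}(x_\sigma)+n\mathbf 1_{\mathcal U}(x_\sigma)$. By (13), the first of these two terms is at most $J(x_\sigma)+N^2$. Applying (1) to the optimal policy, we conclude that
$$n\mu^*-2\tau\le E\Big[\sum_{t<n}g(z_t)\Big]\le n(\mu_\theta+4/N)+N^2+2n/N .$$
Dividing by $n=N^3$ completes the proof. $\square$

## 4. Transient behavior

We now show that, in expectation, a round increases $F$ almost as much as a step toward $r_\theta$ would. We cannot rely on convergence of the weights, because the mean TD matrix may be singular or have exponentially small eigenvalues. Instead, we compare each iteration with a differential equation over the time interval $[0,\gamma L]=[0,H]$.

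**Lemma 2.** *Let the system follow a fixed policy from any initial pair. Let $y_0=0$ and*
$$y_{t+1}=y_t+\gamma(v_t-U_ty_t),$$
*where $(U_t,v_t)$ is a fixed function of $(z_t,z_{t+1})$, the Frobenius norm of $U_t$ is at most 4, and $\|v_t\|\le2M$. Let $v$ be the steady-state mean of $v_t$. Let $U$ be within $2H^{-3}$, in operator norm, of the steady-state mean of $U_t$, and suppose that $\|\exp(-Us)\|\le2$ for all $s\ge0$. If $dy/ds=v-Uy$ and $y(0)=0$, then*
$$E\|y_L-y(H)\|\le\mathrm{poly}/H .$$

**Proof:** Divide the $L$ steps into $H^4$ blocks of length $\ell=H^6$, so that $\gamma\ell=H^{-3}$.

Consider a vector-valued function of $(z_t,z_{t+1})$ with norm at most 1, centered at its steady-state mean. By (1), the expected inner product of its values at times $s<t$ is $O(2^{-(t-s)/\tau})$, from any initial condition. Its average over a block therefore has conditional root mean square norm $O(\sqrt{\tau/\ell})=O(\sqrt\tau H^{-3})$.

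In a block that starts from $y$, the iterate moves by $O(H^{-3}(\|y\|+M))$. Consequently, the block ends at $y+H^{-3}(v-Uy)$ plus an error whose conditional root mean square norm is
$$O\big(\sqrt\tau H^{-6}(\|y\|+M)\big).$$
The solution of the differential equation started from $y$ has the same expansion after time $H^{-3}$. Each block thus applies the exact flow and adds an error of the displayed size.

The remaining flow magnifies each error by at most 2. Also, $\|y(s)\|\le4MH$ for $s\le H$. If $E_j$ denotes the root mean square norm of $y_{j\ell}-y(jH^{-3})$, it follows that
$$E_j\le O(\sqrt\tau H^{-6})\sum_{i<j}(E_i+MH),\qquad j\le H^4 .$$
Since $\sqrt\tau\le H^2$, Gronwall's inequality gives $E_j=O(\sqrt\tau M/H)$. $\square$

**Proposition 2.** *Consider a round that starts with parameter $\theta$, and let expectations be conditional on the preceding history. For either version of TD(0),*
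$$\big|E\big[\nabla F(\theta)'(\hat r-r_\theta)\big]\big|\le\mathrm{poly}\cdot H^{-1/4}.$$

**Proof:** We follow the steps of the round.

*The vector $w$.* Since $\|I-\gamma(\delta I+\Sigma(x))\|\le1-\gamma\delta$, we always have $\|w\|\le\sqrt K/\delta$. Let $w^*=(\delta I+\Sigma_\theta)^{-1}\xi$. Condition on $\xi$ and apply Lemma 2 with $U=\delta I+\Sigma_\theta$ and $v=\xi$. At time $H$, the solution of the differential equation is within $\exp(-\delta H)\|w^*\|\le\mathrm{poly}/H$ of $w^*$. Hence the final $w$ satisfies $E\|w-w^*\|\le\mathrm{poly}/H$.

Put $f(x)=c\,\xi'\Sigma(x)w$ and $u=r_\theta[f]$. Then $\|f\|_\infty\le KN^{13}$, so that $|R_t|\le M$ and, by (8), $\|u\|\le M$. Because $E[\xi\xi']=I$,
$$E\big[c\,\xi'\Sigma(x)w^*\big]=b_\theta(x).$$
The map $r_\theta[\cdot]$ is affine, with Lipschitz constant at most $4\tau B$ in the maximum norm of its argument. Therefore
$$\|E[u]-r_\theta\|\le\mathrm{poly}/H. \tag{15}$$

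*The two TD methods follow the same equation.* Condition on the history through Step 1, and let $\bar E$ denote steady-state expectation under $p_\theta$. Define
$$G=\bar E[\phi_t(\phi_t-\phi_{t+1})'],\qquad \bar\phi=\bar E[\phi_t],\qquad U=\begin{pmatrix}G&\bar\phi\\0&1\end{pmatrix}.$$
Both (3) and (4) have the form required by Lemma 2, with $y=(r,\mu)$ and $v_t=R_t(\phi_t,1)$. For (3), the steady-state mean of $U_t$ is exactly $U$. For (4),
$$U_t=\begin{pmatrix}\phi_t\\1\end{pmatrix}\begin{pmatrix}\phi_t-\alpha\phi_{t+1}\\1\end{pmatrix}'.$$
Since $\bar E[\phi_t-\phi_{t+1}]=0$, its mean is within $2(1-\alpha)\le2H^{-3}$ of $U$.

Stationarity gives the familiar Dirichlet form identity (see, e.g., Liu & Olshevsky, 2021), and Jensen's inequality gives a lower bound:
$$2y'Gy=\bar E\big[((\phi_t-\phi_{t+1})'y)^2\big]\ge\|Gy\|^2,\qquad y\in\Re^K. \tag{16}$$
Thus $\|\exp(-Gs)\|\le1$, and the triangular form of $U$ gives $\|\exp(-Us)\|\le2$. Lemma 2 therefore applies to both methods.

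*The solution of this equation.* Let $\lambda=\bar E[R_t]$, which agrees with the $\lambda$ in (7). By (7),
$$E[R_t-\lambda+\phi_{t+1}'u\mid z_t]=g(z_t)+(PJ)(z_t)=\phi_t'u.$$
Hence $(u,\lambda)$ is an equilibrium. The solution started from zero satisfies
$$r(H)-u=-\exp(-GH)u+\lambda\int_0^H\exp(-s)\exp(-G(H-s))\bar\phi\,ds. \tag{17}$$
In particular, $\|r(H)-u\|\le2M$, and so $r(H)\in\Theta$. Projection on $\Theta$ is nonexpansive, and Lemma 2 yields
$$E\|\hat r-r(H)\|\le\mathrm{poly}/H. \tag{18}$$

*Accuracy without an eigenvalue bound.* For any $y$, the function $\|G\exp(-Gs)y\|^2=\|\exp(-Gs)Gy\|^2$ is nonincreasing in $s$. By (16), it is at most the rate of decrease of $\|\exp(-Gs)y\|^2$, so its integral over $s\ge0$ is at most $\|y\|^2$. It follows that
$$\|G\exp(-Gs)\|\le s^{-1/2}.$$
Applied to (17), this gives $\|G(r(H)-u)\|=O(MH^{-1/2})$, and hence
$$(r(H)-u)'G(r(H)-u)=O(M^2H^{-1/2}).$$

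Given $z_t$ and $x_{t+1}$, the next action has distribution $p_\theta(\cdot|x_{t+1})$. The expectation in (16) is therefore at least the mean conditional variance of $\phi_{t+1}'y$. By (5), this is at least $N^{-18}|y|_\theta^2/2$. We conclude that
$$|r(H)-u|_\theta\le\mathrm{poly}\cdot H^{-1/4}. \tag{19}$$

Now write $\hat r-r_\theta=(\hat r-r(H))+(r(H)-u)+(u-r_\theta)$. Combine (18), (19), and (15) with the second inequality of Lemma 1. $\square$

**Proof of Theorem 1:** Let $\theta_j$ be the parameter in round $j$, and let $E_j$ now denote expectation given the history at the start of that round. We have $\|\theta_{j+1}-\theta_j\|\le6M/H$. Taylor's theorem, Lemma 1, and Proposition 2 give
$$H\,E_j[F(\theta_{j+1})-F(\theta_j)]\ge\nabla F(\theta_j)'(r_{\theta_j}-\theta_j)-\mathrm{poly}\cdot H^{-1/4}.$$
The factor poly does not depend on $k_0$, so we can fix $k_0$ to make the last term at most $N^{-70}$. Proposition 1 then implies
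$$\mu^*-\mu_{\theta_j}\le\frac9N+N^{69}H\,E_j[F(\theta_{j+1})-F(\theta_j)]. \tag{20}$$

Let $n=\lfloor T/(2L)\rfloor$ be the number of completed rounds. For sufficiently large $k$, the condition $T\ge N^k$ ensures that $4N^{69}H\le n/N$ and $2L\le T/N$. Taking expectations in (20), summing over $j<n$, and using $|F|\le2$ proves the second assertion.

For the first assertion, let $Y_j$ be the average of $g(z_t)$ over round $j$. By (1), $E_j[Y_j]\ge\mu_{\theta_j}-1/N$. By (20), the variables
$$Z_j=\mu^*-Y_j-N^{69}H\big(F(\theta_{j+1})-F(\theta_j)\big)$$
satisfy $E_j[Z_j]\le10/N$ and $|Z_j|\le5N^{69}H$. Azuma's inequality gives
$$\Pr\Big(\sum_{j<n}Z_j>\frac{11n}N\Big)\le\exp\Big(-\frac{n}{\mathrm{poly}\cdot H^2}\Big),$$
which is at most $\exp(-T/N^k)$ for sufficiently large $k$. Outside this event, $\sum_{j<n}(\mu^*-Y_j)\le12n/N$. The unfinished round adds at most $2L\le T/N$ to the total loss, which is therefore at most $13T/N$. $\square$

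The theorem has two further consequences. The first removes the need to know $B$ or $\tau$.

**Corollary 1.** *Run the method successively with $N=2,4,8,\dots$, each time from $\theta=0$ and for $N^{k+2}$ transitions. Under Assumptions 1 and 2,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}g(z_t)\ge\mu^*\quad\text{with probability 1},$$
*and*
$$E\Big[\sum_{t<T}(\mu^*-g(z_t))\Big]\le(2ABK\tau)^{O(1)}+O\big(T^{1-1/(k+2)}\big).$$

**Proof:** The stages with $N<N_0ABK\tau$ have total length $(2ABK\tau)^{O(1)}$. In any later stage, sum the probability bound of Theorem 1 over all lengths of at least $N^{k+1}$. Except with probability $2N^k\exp(-N)$, every initial segment of the stage has total loss at most $13N^{k+1}$. These probabilities are summable over stages, even when multiplied by the stage lengths. The stage in progress at time $T$ has $N^{k+2}=O(T)$. The second claim follows by summing the losses, and the first by the Borel–Cantelli lemma. $\square$

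The second consequence concerns discounted problems with restarts, where no mixing assumption is needed.

**Corollary 2.** *Let Assumption 1 hold, let $\alpha_0\in(0,1)$, and suppose that the learner may restart from a distribution $\pi_0$. Using $O(K+A)$ stored numbers, it can find a policy whose $\alpha_0$-discounted value from $\pi_0$ is within $\epsilon$ of optimal in expectation. The number of transitions is polynomial in $A,B,K,1/(1-\alpha_0)$, and $1/\epsilon$.*

**Proof:** Restart with probability $1-\alpha_0$ after each action. The resulting process satisfies Assumption 1 with the map $f\mapsto\Psi\big(\alpha_0f+(1-\alpha_0)(\pi_0'f)e\big)$. It satisfies Assumption 2 with $\tau=\lceil1/(1-\alpha_0)\rceil$. The average reward of each stationary policy is $1-\alpha_0$ times its discounted value from $\pi_0$ in the original process. Apply the second assertion of Theorem 1, with $N$ also at least $10/(\epsilon(1-\alpha_0))$. The round whose policy is returned can be drawn in advance. $\square$

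## 5. Conclusion

For a fixed policy, the slow direction of discounted TD is removed by scaling one basis function. In control, further slow directions are created by the policy itself, and we have shown that the policy can be made to remove those that matter. This takes a constant number of additional vectors, and it works equally well with discounted and average reward TD(0).

The result has limits. It concerns TD(0) with a modified reward and a slowly updated policy, and makes no claim about unmodified $\epsilon$-greedy TD control. It assumes an exactly linear model, and the polynomial is much too large to guide practical choices of step sizes. It remains open whether linear memory is compatible with the sample efficiency of least squares methods, and whether it suffices when there is neither uniform mixing nor a restart.
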